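\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\bbn}{\mathbb N}
\newcommand{\mi}{\operatorname{mi}}
\newcommand{\content}{\operatorname{content}}
\newcommand{\PRT}{\mathrm{PRT}}
\newcommand{\PTO}{\mathrm{PRT[T,O]}}

\title{Teachers, Oracles and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how often a teacher must hear from a learner with a membership oracle if the two are to learn in polynomial run-time. For uniformly decidable families, $\Theta(\log\log n)$ reports are necessary and sufficient, where $n$ is the minimal index of the target, and below this threshold one extra report always adds power. For uniformly computably enumerable families there is no threshold: one extra report adds power at every polynomial bound.
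\end{abstract}

\maketitle

\section{Introduction}

This paper asks how often a teacher needs to listen to its learner. In the model of Beros and de la Higuera \cite{BH}, a teacher reads an enumeration of an unknown set and passes selected elements to a learner. The learner may also have a membership oracle for the set, and must settle on an index in time polynomial in the least index, $n$. The teacher's time is free. It is shown in \cite{BH} that a teacher and an oracle together achieve more than either does alone. The definition of the combined class, $\PTO$, lets the teacher see the oracle's responses, but the teacher in that proof never looks at them. One may ask first whether the responses matter at all. They do: withholding them can raise the cost of learning from polynomial to exponential. One may then ask how much of this feedback is needed. To measure it, we make the responses private, let the learner send the teacher reports of arbitrary content, and count the reports.

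For uniformly decidable families, the setting of Angluin \cite{Angluin}, there is a sharp threshold. However much a polynomial run-time pair interacts, and for any $\varepsilon>0$, it can be replaced by one that uses $\varepsilon\log\log n$ reports. On the other hand, if $r$ is computable, nondecreasing and not $\Omega(\log\log n)$, then $r+1$ reports achieve more than $r$. For uniformly computably enumerable families, the setting of \cite{BH}, the hierarchy remains strict through all polynomial bounds.

Feedback has been studied in models where the teacher knows the target but is uncertain about the learner. Balbach and Zeugmann \cite{BZ} and Chen et al.~\cite{Chen} show that observing the learner's hypotheses can shorten teaching, and Dasgupta et al.~\cite{DHPZ} use interaction to teach a learner whose hypothesis class is unknown. Mansouri et al.~\cite{MPVZ} treat membership queries and teaching sets as two separate aids to language generation in the limit. Here the teacher knows the learner's program, and neither party knows the target. As far as we are aware, no earlier work shows that feedback is needed in this model, or that it can be reduced.

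We borrow three ideas. The upper bound repeatedly raises a guess at $n$ to a fixed power, as in Chan's convex hull algorithm \cite{Chan}. The lower bounds lead the teacher up a chain of sets, as in \cite[Lemma 3.8]{BH}. Our decidable families alternate between information held by one party and by the other, as pointer chasing does in communication complexity \cite{NW}. The communication bounds themselves do not apply, since our learner has time to receive far more bits than are needed to name the target.

\section{Background}

We work with identification in the limit from positive data \cite{Gold}.

\begin{Definition}
An \emph{indexed family} is a uniformly computably enumerable sequence $\mathcal F=\{F_n\}_{n\in\bbn}$ of non-empty subsets of $\bbn$. It is \emph{decidable} if the relation $x\in F_n$ is computable. An \emph{index} of $F\in\mathcal F$ is an $n$ with $F_n=F$, and $\mi(F)$ is the least one.
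\end{Definition}

We use the following notation.
\begin{enumerate}
\item $\langle x,y\rangle=(x+y)(x+y+1)/2+y$.
\item For strings of numbers, $\sigma\preceq\tau$ means that $\sigma$ is a prefix of $\tau$, and $\content(\tau)$ is the set of entries of $\tau$. The empty string is $\lambda$.
\item An \emph{enumeration} of $F$ is a function $f:\bbn\to\bbn$ with range $F$.
\item Logarithms have base 2, and $\log\log n$ is read as 1 for $n<4$. Polynomials have coefficients in $\bbn$.
\end{enumerate}

The timing of the exchange between teacher and learner is left implicit in \cite{BH}. We fix it so that the teacher can use everything reported up to the moment an element is needed.

\begin{Definition}
Let $f$ enumerate $F$. In the \emph{run} of a learner-teacher pair $(M,T)$ on $F$ and $f$, both parties are deterministic Turing machines, and $M$ has four special instructions.
\begin{enumerate}
\item \emph{Query $x$.} The learner is told whether $x\in F$. The teacher is not.
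\item \emph{Conjecture $h$.} The number $h$ becomes the current conjecture.
\item \emph{Report $w$.} The finite string $w$, which may be empty, is handed to $T$.
\item \emph{Request.} The teacher resumes its computation, with access to $f$ and to the reports made so far. When it selects an element it has read from $f$, that element is passed to $M$ and $T$ is suspended. If it never selects one, $M$ takes no further steps.
\end{enumerate}
Numbers are written in binary. A passed element carries an end marker and is read from the left, at most one symbol per step. The next request discards whatever is unread. Only the steps of $M$ are counted.
\end{Definition}

\begin{Definition}
A run \emph{converges} at the step at which the conjecture last changes, the first conjecture counting as a change. Let $p,r:\bbn\to\bbn$ be nondecreasing. The pair $(M,T)$ \emph{learns $\mathcal F$ with bound $p$ and $r$ reports} if, for every $F\in\mathcal F$ and every enumeration of $F$, with $n=\mi(F)$, the run
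\begin{enumerate}
\item converges to an index of $F$ within $p(n)$ steps,
\item contains at most $p(n)$ queries in all, and
\item contains at most $r(n)$ reports before convergence.
\end{enumerate}
$\PRT_r$ is the class of indexed families that can be learned with a polynomial bound and $r$ reports. $\PTO$ is the class obtained by omitting (3).
\end{Definition}

Conditions (1) and (2) are the bounds on time and on oracle use in \cite[Definition 3.1]{BH}. Unlimited reports are equivalent to the access to responses granted in \cite[Definition 2.3]{BH}: the learner can report every response, and a teacher that sees the responses can simulate the learner and compute its reports. We count reports, like steps, up to convergence. All our theorems remain true if both are counted over the whole run, except that Theorem \ref{threshold}(1) then has $r+O(1)$ in place of $r$.

As in \cite{BH}, the teacher may use its selections as a code. Two elements of the target which the learner can tell apart serve as \emph{letters}, in which the teacher can \emph{send} self-delimiting binary messages. Every set in the families we construct contains 0 and 1 for this purpose.

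Finitely many exceptions to a bound on reports can be removed.

\begin{Lemma}\label{patch}
If $(M,T)$ witnesses $\mathcal F\in\PTO$ and satisfies condition (3) whenever $n>n_0$, then $\mathcal F\in\PRT_r$.
\end{Lemma}

\begin{proof}
Let $p$ be the polynomial bound and $P=p(n_0)$. Any conjecture made in the first $P$ steps is less than $2^P$. Fix a finite set $Z$ on which any two distinct sets $F_h$ with $h<2^P$ differ. The new learner queries $Z$ and, using a finite table, conjectures the least $h<2^P$ such that $F_h$ agrees with the responses, if there is one. It then runs $M$, ignoring the changes of conjecture in the first $P$ steps and copying all later changes.

If $M$ converges within $P$ steps, the target has an index below $2^P$. The initial conjecture is then correct and final, and it precedes every report. Otherwise $n>n_0$, and the new learner converges to the same index as $M$, after no more reports.
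\end{proof}

Both of our lower bounds use the fact that, between reports, the teacher's selections cannot depend on the oracle. The following terms isolate this.

\begin{Definition}
Fix $(M,T)$. A \emph{history} is a finite initial part of a run, with no unanswered request, together with an initial segment of the enumeration covering all that $T$ has read. We call this segment its \emph{string}. The history is \emph{compatible} with $G$ if its responses are correct for $G$ and the content of its string lies in $G$.

A \emph{supply} for a history $H$ is a pair $(\tau,w)$, where $\tau$ extends the string of $H$ and $w$ lists the next $|w|$ elements that $T$ would pass, reading only $\tau$, if it received no further reports. The \emph{empty supply} consists of the string of $H$ and $w=\lambda$.

Suppose that $H$ is compatible with $G$ and $\content(\tau)\subseteq G$. To \emph{probe $G$ with deadline $t$}, continue $H$, answering queries by $G$ and requests from $w$, until one of the following happens. The first takes precedence.
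\begin{enumerate}
\item The probe \emph{times out}: $M$ has halted or has taken at least $t$ steps since the run began.
\item The probe \emph{reports}: $M$ has just made a new report.
\item The probe \emph{starves}: $w$ is used up and the next step is a request.
\end{enumerate}
The result is a history with string $\tau$ which is compatible with $G$.
\end{Definition}

\begin{Lemma}\label{probe}
Let $H'$ result from a probe with supply $(\tau,w)$ for $H$ and deadline $t$. Suppose that $H'$ is compatible with a set $G'$, that $M$ does not hold an index of $G'$ at the end of $H'$, and that every run on $G'$ converges correctly within $t$ steps. Then one of the following holds.
\begin{enumerate}
\item The probe reports, and all reports in $H'$ precede convergence in some run on $G'$.
\item The probe starves, $|w|<t$, and every enumeration of $G'$ extending $\tau$ has an initial segment $\tau'\succeq\tau$ such that $(\tau',wy)$ is a supply for $H$ for some $y$.
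\end{enumerate}
\end{Lemma}

\begin{proof}
On any enumeration of $G'$ extending $\tau$, the run begins with $H'$. The conjecture must change after $H'$ and by step $t$. This excludes a timeout, and gives (1) if the probe reports. If it starves, $M$ has made at least $|w|$ requests in fewer than $t$ steps. Its next request must be answered, since otherwise the conjecture never changes, and $T$ has received no report since $H$. This gives (2).
\end{proof}

\section{Doubly Logarithmic Feedback}\label{dec-sec}

We begin with decidable families. A teacher that cannot see the oracle can still simulate each of the first $m$ possible oracles and describe all the resulting runs. The learner need only say when $m$ has proved too small.

\begin{Theorem}\label{upper}
Let $\mathcal F\in\PTO$ be decidable. There is a constant $C$ such that, for every integer $c\geq2$, $\mathcal F$ can be learned with a polynomial bound of degree at most $Cc$ and
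\[
\frac{3\log\log n}{\log c}+O(1)
\]
reports. If every member of $\mathcal F$ contains $0$ and $1$, the factor $3$ can be dropped and every report can be empty.
\end{Theorem}

\begin{proof}
Let $(M,T)$ learn $\mathcal F$ with polynomial bound $p$. Fix a target $F$, let $n=\mi(F)$, and let $f$ enumerate $F$. Call the run of $(M,T)$ on $F$ and $f$ the \emph{true run}. We define a new pair $(M^*,T^*)$. At each moment $M^*$ knows the queries, responses and conjectures in some initial part of the true run, and holds the latest conjecture in that part. Thus $M^*$ has converged correctly as soon as the known part includes the step at which $M$ converges. It stores all responses and never repeats a query.

\emph{With two letters.} Suppose first that every member of $\mathcal F$ contains 0 and 1. Let $R_i$ be the run of $(M,T)$ in which $T$ reads $f$ but queries are answered by $F_i$. Since $\mathcal F$ is decidable, $T^*$ can simulate $R_i$. This run agrees with the true run up to its first response that is incorrect for $F$, and $R_n$ is the true run.

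The pair works in phases $k=0,1,\ldots$. In phase $k$, let $m=2^{c^k}$. The teacher dovetails $R_0,\ldots,R_m$, cutting each off after $p(m)$ steps of $M$. For each simulated step of $M$ it sends a \emph{record}. This gives $i$, the step number, and the query and response or the conjecture at that step, if any.

The learner ignores a record if its $i$ has been rejected in this phase. Otherwise it checks the response, if there is one, against its own oracle. If the response is wrong it \emph{rejects} $i$. If not, it \emph{accepts} the record, which is then a record of the true run. When every $i\leq m$ has been rejected, or a record with step number $p(m)$ has been accepted and processed, $M^*$ makes an empty report and both parties begin the next phase.

If a phase never ends, some $i$ is never rejected in it. Then $R_i$ has fewer than $p(m)$ steps and only correct responses. It is therefore the whole true run, and $M^*$ converges in this phase. If a phase with $m\geq n$ does end, then, as $n$ is never rejected, $M^*$ knows the first $p(m)\geq p(n)$ steps of the true run. Hence $M^*$ converges no later than the first phase with $m\geq n$. That phase has $m\leq\max(2,n^c)$ and is preceded by at most $\lceil\log\log n/\log c\rceil$ reports.

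A phase has at most $(m+1)p(m)$ records, each of $O(p(m)+\log m)$ letters. So the time to convergence is bounded by a polynomial in $n$ of degree $O(c)$. Every query that $M^*$ checks follows only correct responses in its $R_i$, and so is a query of the true run. Thus $M^*$ makes at most $p(n)$ queries in all.

\emph{Finding two letters.} In general the target may be a singleton, or its elements may be too long to tell apart. We precede the phases by an \emph{opening}. Let $x=f(0)$, and let $S$ be the computation of $M$ with oracle $F$ in which every request is answered by $x$.

During the opening $M^*$ runs $M$ with the real oracle, withholding its reports. Each request of $M$ is replaced by two requests. The teacher answers the first with $x$ and the second with the element that $T$ would pass. For the latter it needs the responses obtained so far, which are provided as follows. Suppose that $M$ makes its request at step $t$, after $q$ queries. Between the two requests, $M^*$ reads up to $(t+2)^c$ symbols of $x$ and compares them with what $M$ has read of the elements passed so far.

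\begin{itemize}
\item If there is a discrepancy, some passed element $y$ differs from $x$ within its first $t$ symbols. The learner reports which element this was. The opening ends, and the phases begin with letters $x$ and $y$.
\item Otherwise the learner's computation in the true run has so far agreed with $S$. If it contains a response not yet reported, $M^*$ simulates $S$ until it halts, reaches $(t+2)^c$ steps, or reaches $(q+2)^c$ queries. It puts all the responses in one report. These include the $q$ responses that $T^*$ needs.
\end{itemize}

If successive simulations of $S$ take place at $(t,q)$ and $(t',q')$, then the true run has outgrown the first simulation. Hence $t'>(t+2)^c$ or $q'>(q+2)^c$. Before convergence $t,q\leq p(n)$, so the opening contributes at most $2\log\log n/\log c+O(1)$ reports before convergence, and time of degree $O(c)$. The inequality $q\leq p(n)$ holds throughout the run. So all additional queries are among the first $(p(n)+2)^c$ queries of $S$.

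If $M$ converges during the opening, so does $M^*$. Otherwise the opening ends with $t\leq p(n)$. Each letter is then recognized in time polynomial in $p(n)$, and the analysis of the phases applies.
\end{proof}

\subsection{Nested Tails}

For the lower bound we combine two obstacles. The first is a descending chain, like the tails $[j,\infty)$. An oracle finds $j$ easily, whereas an enumeration can suggest many wrong values first. The second is a single missing element among exponentially many. A teacher can locate it, whereas an oracle cannot. We nest the two inside each other.

Code strings by $\#\lambda=0$ and $\#(\sigma x)=\langle\#\sigma,x\rangle+1$. This is a computable bijection onto $\bbn$, increasing in each entry, and
\begin{equation}\label{code}
\max(\#\sigma,x)<\#(\sigma x)\leq(\#\sigma+x+1)^2.
\end{equation}

\begin{Definition}
A \emph{node} is a finite string $j_1a_1j_2a_2\cdots$ in which each $a_i<2^{\#(j_1a_1\cdots j_i)}$. It is \emph{odd} or \emph{even} according to its length. Its \emph{weight} is the number of $i$ with $j_i\neq0$. Its \emph{children} are the nodes extending it by one entry, and its \emph{cone} consists of itself and all nodes extending it. As an element of a set, a non-empty node $\nu$ is identified with the number $\#\nu+1\geq2$.

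For an odd node $\sigma$, the set $L_\sigma$ consists of $0$, $1$ and all non-empty nodes except
\begin{enumerate}
\item the even prefixes of $\sigma$, and
\item the cone of $\pi j$, whenever $\pi$ is even, $\pi j'\preceq\sigma$ and $j<j'$.
\end{enumerate}
Let $s$ be a computable nondecreasing function, or the constant $\infty$. The $n$th member of the family $\mathcal L^s$ of \emph{nested tails} is $L_\sigma$ if $n=\#\sigma$ for an odd node $\sigma$ of weight at most $s(n)$. For all other $n$ it is $L_0$.
\end{Definition}

These families are decidable. For $\pi$ even and $\rho,\sigma$ odd, the definition gives the following facts.
\begin{itemize}
\item[(F1)] $L_{\pi(j+1)}$ is $L_{\pi j}$ with the cone of $\pi j$ removed.
\item[(F2)] $L_\rho$ contains every child $\rho a$, and $L_{\rho a0}=L_\rho\setminus\{\rho a\}$.
\item[(F3)] If $\pi j\preceq\sigma$, then $j$ is least such that $\pi j\in L_\sigma$. If $\rho a\preceq\sigma$, then $\rho a$ is the only child of $\rho$ missing from $L_\sigma$.
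\end{itemize}
By (F2) and (F3), $\sigma$ can be recovered from $L_\sigma$. Thus every member $L_\sigma$ of $\mathcal L^s$ has minimal index $\#\sigma$, except $L_0$, whose minimal index is 0.

\begin{Lemma}\label{tails-upper}
$\mathcal L^s\in\PRT_s$ for computable nondecreasing $s$, and $\mathcal L^\infty\in\PTO$.
\end{Lemma}

\begin{proof}
Let the target be $L_\sigma$. At the start of each round both parties know an even prefix $\pi$ of $\sigma$, initially $\lambda$. The learner queries $\pi0,\pi1,\ldots$ until it finds some $\rho=\pi j$ in the target. By (F3), $\rho\preceq\sigma$. The learner reports $j$ if $j\neq0$, and then makes a request. The teacher takes silence to mean $j=0$.

The teacher waits until it has seen 0, 1 and all but at most one of the children of $\rho$. It chooses a child $\rho a$ such that all the other children have appeared, and sends $a$ in $\#\rho$ binary digits. The learner queries $\rho a$. If the response is positive, then $\sigma=\rho$, and the learner conjectures $\#\rho$ and halts. Otherwise $\rho a\preceq\sigma$, and the next round has $\pi=\rho a$.

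There are at most $\#\sigma$ rounds. Each involves at most $\#\sigma+1$ queries, on numbers of $O(\#\sigma)$ digits. The number of reports is the weight of $\sigma$.
\end{proof}

\begin{Lemma}\label{tails-lower}
Suppose that $s\geq r+1$ and that $(M,T)$ learns $\mathcal L^s$ with bound $p$ and $r$ reports, where $p(n)<2^n$ for all large $n$. Then $r$ is unbounded. If $p$ is a polynomial of degree $D\geq1$, then
\[
r(n)\geq\frac{\log\log n}{\log(33D^3)}-O(1).
\]
\end{Lemma}

\begin{proof}
Fix $b$ with $p(n)<2^n$ for $n\geq b$. For each $d$ we construct a node $\pi_d$ of length $2d$ and a history $H_d$ such that
\begin{itemize}
\item[(i)] $H_d$ contains $d$ reports and is compatible with $L_{\pi_d0}$;
\item[(ii)] no node properly extending $\pi_d$ is queried in $H_d$ or occurs in its string;
\item[(iii)] $r(\#(\pi_d0))\geq d$.
\end{itemize}
For $d=0$, take the empty node and the empty history.

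Suppose that $\pi=\pi_d$ and $H=H_d$ are given. For $j\geq b$ and $a\leq p(\#(\pi j))$, put
\[
G_j=L_{\pi j},\qquad G_{j,a}=L_{\pi ja0}=G_j\setminus\{\pi ja\}.
\]
Here $\pi ja$ is a node because $\#(\pi j)>b$. The nodes $\pi j$ and $\pi ja0$ have weight at most $d+1$ and code at least $\#(\pi0)$. By (iii) and $s\geq r+1$, all these sets belong to $\mathcal L^s$. By (i), (ii) and (F1), $H$ is compatible with every $G_j$. Let
\[
t_j=\max\{p(\#(\pi ja0)):a\leq p(\#(\pi j))\},\qquad J=b+t_b.
\]
Every run on $G_j$ or on one of the sets $G_{j,a}$ converges within $t_j$ steps.

We now climb the chain $G_J\subset G_{J-1}\subset\cdots\subset G_b$. On reaching $G_j$ we will have a supply $(\tau_j,w_j)$ for $H$ with
\[
|w_j|=J-j\qquad\text{and}\qquad\content(\tau_j)\subseteq G_{j+1}.
\]
For $j=J$ the empty supply will do. Given $(\tau_j,w_j)$, probe $G_j$ with deadline $t_j$, starting afresh from $H$, and call the result $H'$.

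Since $H'$ is compatible with $G_j$, it contains at most $p(\#(\pi j))$ queries. So there is an $a\leq p(\#(\pi j))$ such that no query lies in the cone of $\pi ja$. By (F1), no entry of $\tau_j$ lies in that cone either. Hence $H'$ is also compatible with $G_{j,a}$. As these two sets differ, we can choose $G'\in\{G_j,G_{j,a}\}$ such that $M$ does not hold an index of $G'$ at the end of $H'$. Lemma \ref{probe} leaves two cases.

If the probe reports, put $\pi_{d+1}=\pi ja$ and $H_{d+1}=H'$, and stop climbing. We have just checked (i) and (ii). The $d+1$ reports precede convergence in a run on $G'$, and $\mi(G')\leq\#(\pi ja0)$, which gives (iii).

If the probe starves, the lemma extends the supply by one element, using a string whose content lies in $G'\subseteq G_j$. This is the supply $(\tau_{j-1},w_{j-1})$. Starvation is impossible at $j=b$, since $|w_b|=t_b$. So some probe reports, and the induction is complete. By (iii), $r$ is unbounded.

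Now let $p$ be a polynomial of degree $D$. By \eqref{code}, the following quantities are bounded by polynomials in $\#\pi$ which do not depend on $d$ and have the indicated degrees.
\[
\begin{array}{c|cccccc}
\text{quantity}&\#(\pi b)&p(\#(\pi b))&J&\#(\pi j)&a&\#(\pi ja)\\ \hline
\text{degree}&2&2D&8D^2&16D^2&16D^3&32D^3
\end{array}
\]
With $E=33D^3$, there is therefore a $K\geq2$ such that $\#\pi_{d+1}\leq\max(\#\pi_d,K)^E$ for all $d$. Hence $\#\pi_d\leq K^{E^d}$. By (iii), $r(n)\geq d$ whenever $n\geq(K^{E^d}+1)^2$, which is the stated bound.
\end{proof}

The next theorem collects the results of this section.

\begin{Theorem}\label{threshold}
Let $r$ be computable and nondecreasing.
\begin{enumerate}
\item If $r(n)=\Omega(\log\log n)$, then every decidable family in $\PTO$ is in $\PRT_r$.
\item Otherwise, the decidable family $\mathcal L^{r+1}$ is in $\PRT_{r+1}\setminus\PRT_r$.
\item For constant $k$, the family $\mathcal L^{k+1}$ is in $\PRT_{k+1}$, but any bound $p$ with which it can be learned using $k$ reports satisfies $p(n)\geq2^n$ infinitely often.
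\item For all large $D$, the number of reports needed to learn $\mathcal L^\infty$ with a bound of degree $D$ is $\Theta(\log\log n/\log D)$ as $n\to\infty$, with absolute implied constants.
\end{enumerate}
\end{Theorem}

\begin{proof}
For (1), suppose $r(n)\geq\varepsilon\log\log n$ for all large $n$. Apply Theorem \ref{upper} with $3/\log c<\varepsilon$, and then Lemma \ref{patch}. Claims (2) and (3) follow from Lemmas \ref{tails-upper} and \ref{tails-lower}. For (4), combine those lemmas with Theorem \ref{upper} for $c=\lfloor D/C\rfloor$.
\end{proof}

\section{Polynomial Feedback}

The teacher of Theorem \ref{upper} must be able to answer queries about $F_i$. If the sets are only enumerable, they can grow after the teacher has acted. Two sets which repeatedly overtake one another can then play the part of a long chain. This lets us force report after report without increasing the index.

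\begin{Theorem}\label{ce}
Let $r$ be computable, nondecreasing and bounded by a polynomial. There is an indexed family of finite sets in $\PRT_{r+1}\setminus\PRT_r$.
\end{Theorem}

\begin{proof}
Effectively list the triples $(M_e,T_e,p_e)$ of a learner, a teacher and a polynomial, with each triple occurring infinitely often. Module $e$ enumerates $F_{2e}$ and $F_{2e+1}$. It first puts $0$, $1$ and the \emph{tag} $2e+2$ into both. All its other elements are \emph{cells} $[a,i]=2\langle a,i\rangle+3$, and we say that $[a,i]$ lies in \emph{column} $a$. Because of the tags, sets from different modules are different.

\emph{Construction.} Let $P=p_e(2e+1)$ and $R=r(2e)+1$. If $2P+2\geq2^e$, the module does nothing more. Otherwise it works through levels $1,\ldots,R+1$, possibly remaining in one of them forever.

At the start of level $\ell$ it has a finite set $B$, containing everything it has enumerated, and a history $H$ of $(M_e,T_e)$. This history is compatible with $B$ and has $\ell-1$ reports and at most $P$ steps. Initially $B=\{0,1,2e+2\}$ and $H$ is empty. The module chooses the least column $a$ which was not used at an earlier level and contains no query of $H$. Thus $a\leq P+R$. Put
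\[
G_u=B\cup\{[a,i]:i<u\}.
\]
The history $H$ is compatible with every $G_u$. To \emph{assign} $G_u$ to $h$ means to enumerate its elements into $F_h$.

At a level $\ell\leq R$, the module takes $u=0,2,4,\ldots$ in turn. It keeps a supply $(\tau,w)$ for $H$ with $|w|=u/2$ and $\content(\tau)\subseteq G_u$, beginning with the empty supply. It probes $G_u$ with deadline $P$, which is a finite computation.
\begin{itemize}
\item If the probe reports, the module begins the next level, with $G_u$ as the new $B$ and the result of the probe as the new $H$.
\item Otherwise it chooses $h\in\{2e,2e+1\}$ which is not the conjecture held at the end of the probe. It assigns $G_u$ to $h$ and $G_{u+1}$ to the other index. If the probe timed out, the module stops. If it starved, the module runs $T_e$ along a computable enumeration of $G_u$ extending $\tau$. Should $T_e$ pass another element, the module extends the supply and continues with $u+2$.
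\end{itemize}
A probe can starve only if $|w|<P$, so $u\leq2P$ throughout.

At level $R+1$, the module assigns $G_0$ to $2e$ and $G_1$ to $2e+1$. It simulates the run on $G_1$ and a computable enumeration of $G_1$ extending the string of $H$. If the conjecture is $2e+1$ at the end of $H$ or at any later time, the module assigns $G_1$ to $2e$ and $G_2$ to $2e+1$, and stops.

Each set assigned to an index contains those assigned to it earlier. Hence $\mathcal F=\{F_n\}_{n\in\bbn}$ is an indexed family of finite sets, and the last pair of assignments gives the final sets. If the module begins level 1, then it makes a pair of assignments in the last level it reaches, and it uses fewer than $2^e$ cells of each column.

\emph{$\mathcal F$ is not in $\PRT_r$.} Suppose that $(M,T)$ learns $\mathcal F$ with polynomial bound $p$ and $r$ reports. Choose $e$ with $(M_e,T_e,p_e)=(M,T,p)$ and $2p(2e+1)+2<2^e$.

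Suppose the module remains at a level $\ell\leq R$. Its last probe either times out, or starves with no further element passed. The probed set $G_u$ is a member of $\mathcal F$ with index at most $2e+1$, and $M$ does not hold an index of it at the end of the probe. This contradicts Lemma \ref{probe}.

So the module reaches level $R+1$. If the conjecture $2e+1$ is never found, then $2e+1$ is the only index of $G_1$, and the simulated run does not converge to it. If it is found, then $2e$ is the only index of $G_1$. In that case the simulated run holds a wrong conjecture after making $R>r(2e)$ reports. Both cases are contradictory.

\emph{$\mathcal F$ is in $\PRT_{r+1}$.} The teacher waits for 0, 1 and the tag, and sends $e$. The learner conjectures $2e$, which is correct if the module does nothing more. The teacher then simulates module $e$.

At the start of each level, the teacher sends the column $a$ and says whether this is level $R+1$. The cells of the target in column $a$ form an initial segment of length $v<2^e$. The learner finds $v$ by binary search.

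At a level $\ell\leq R$, the learner reports $v$. If during this level the module assigns $G_v$ to an index $h$, the teacher sends $h$ and the learner conjectures it. This happens at most once in the level. At level $R+1$ the learner makes no report. Instead the teacher announces each of the at most two pairs of assignments. After each, the learner conjectures the index that has just received $G_v$, if there is one.

In the last level reached, the target is one of the last two sets assigned, and so equals $G_v$. The learner's last conjecture is therefore correct. It receives $O(R)$ messages of $O(e+1)$ letters each, takes polynomially many steps in $e$ altogether, and makes at most $R$ reports. The minimal index $n$ of the target is at least $2e$, so $R\leq r(n)+1$.
\end{proof}

Every family in $\PTO$ lies in $\PRT_r$ for some polynomial $r$, since each report takes a step. Theorem \ref{ce} shows that no single polynomial serves for all families.

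The two hierarchies have different causes. The proof of Theorem \ref{upper} uses decidability only to let the teacher answer queries about $F_i$. A teacher with access to the halting problem therefore needs only $O(\log\log n)$ reports for any indexed family in $\PTO$. The proof of Lemma \ref{tails-lower} never uses the computability of $T$, so no increase in the teacher's computational power reduces this further.

\begin{thebibliography}{9}

\bibitem{Angluin} D. Angluin, Inductive inference of formal languages from positive data, \emph{Information and Control} 45 (1980), 117--135.

\bibitem{BZ} F. J. Balbach and T. Zeugmann, Teaching randomized learners with feedback, \emph{Information and Computation} 209 (2011), 296--319.

\bibitem{BH} A. A. Beros and C. de la Higuera, Teachers, learners and oracles, arXiv:1504.03623.

\bibitem{Chan} T. M. Chan, Optimal output-sensitive convex hull algorithms in two and three dimensions, \emph{Discrete and Computational Geometry} 16 (1996), 361--368.

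\bibitem{Chen} Y. Chen, A. Singla, O. Mac Aodha, P. Perona and Y. Yue, Understanding the role of adaptivity in machine teaching: the case of version space learners, \emph{Advances in Neural Information Processing Systems} 31 (2018), 1476--1486.

\bibitem{DHPZ} S. Dasgupta, D. Hsu, S. Poulis and X. Zhu, Teaching a black-box learner, \emph{Proceedings of the 36th International Conference on Machine Learning}, 2019.

\bibitem{Gold} E. M. Gold, Language identification in the limit, \emph{Information and Control} 10 (1967), 447--474.

\bibitem{MPVZ} F. Mansouri, A. F. Pour, G. Velegkas and S. Zilles, Query feedback and teaching for stable and certifiable language generation, arXiv:2610.28918.

\bibitem{NW} N. Nisan and A. Wigderson, Rounds in communication complexity revisited, \emph{SIAM Journal on Computing} 22 (1993), 211--219.

\end{thebibliography}

\end{document}
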